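# The Return to Appeasement: Resource Allocation with Stochastic Armaments under Uniform and Symmetric Log-Concave Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government offers rebels a share of a country's resources before a shock to the rebels' arms is realised. Either side may then start a war, decided by a logit contest. For uniform shocks small enough that peace can be guaranteed, Taylor (2024) finds that the government's share first falls and then rises with uncertainty. We solve the uniform model at every level of uncertainty. The rising phase occurs if and only if the government's arms advantage exceeds a positive threshold. It then occupies exactly one bounded interval, after which the share jumps down and keeps falling. For every symmetric log-concave shock and every sufficiently large arms advantage, these three phases occur if and only if the fraction of resources surviving a war is at least a constant determined by the shape of the shock. This constant is at most $1-1/\sqrt2$, and it equals the probability of war at the first turning point.

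## 1 Introduction

Peace settlements are often drawn up before anyone knows how strong the parties will turn out to be. A government can pay enough to satisfy even the strongest rebels it might face, or it can pay less and accept some risk of rebellion. We ask when it takes that risk, and whether it goes on taking it as uncertainty grows.

We study these questions in the model of Taylor (2024). That paper's main result, its Theorem 2, concerns uniform shocks and uncertainty below the level $a_{crit}$ at which guaranteed peace becomes infeasible. It states that the government guarantees peace at low uncertainty, with a falling share, and risks war at high uncertainty, with a rising share. Its proof exhibits this switch on part of the parameter space. Other distributions are left as an open direction.

Our first result solves the uniform model with no restriction on uncertainty. The switch occurs exactly when the government's arms advantage exceeds a positive threshold, so it never occurs between equally armed groups. When it does occur, it is reversed exactly once: the government returns to *appeasement*, an offer that the rebels accept after every shock. We also determine when the first switch is a jump.

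Our second result covers all symmetric log-concave shocks, bounded or not, provided the government's advantage is sufficiently large. It gives a necessary and sufficient condition for a rising phase and locates both ends of that phase asymptotically.

*Literature Review:* The closest work is Taylor (2024). We take from it the model, the first-order condition for an interior offer, the monotonicity of that offer under uniform shocks, and the observation that the first switch can be a jump. The trade-off between better terms and a higher risk of war goes back to Fearon (1995), and Powell (2006) treats shifts in power as a commitment problem. Benson, Meirowitz and Ramsay (2016) study how changes in capabilities affect the risk of war. In other models, Fey (2015) and Sorokin and Winter (2026) give examples in which better information makes peace less likely.

The choice between satisfying all rebel types and only some resembles the mass-market and niche strategies of Johnson and Myatt (2006). Our function $B$ below is a reversed analogue of the generalised failure rate (Lariviere 2006). One step uses the increasing-differences argument of Topkis (1978).

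Section 2 sets out the model, Section 3 states the results and Section 4 concludes. Proofs are in Appendix A.

## 2 Model

### 2.1 Model Description

*Set Up:* A government and a rebel group, both risk neutral, divide one unit of resources. Their arms are $y_G$ and $y_R+aZ$, where $Z$ is an atomless random variable and $a>0$ measures uncertainty. The government's *advantage* is $x=y_G-y_R$, and the rebels' realised relative strength is $u=aZ-x$.

*Timing:* The government proposes to keep $\beta\in[0,1]$. Both groups then observe $Z$. Each rejects the split if war gives it more than its share, and one rejection starts a war.

*Destructiveness of War:* The winner receives $\alpha\in(0,1)$ and the loser nothing. We write $k=(1-\alpha)/\alpha$.

*Contest Success Function:* The rebels win with probability $\sigma(u)=1/(1+e^{-u})$.

### 2.2 Discussion

Taylor's Theorem 2 takes $Z$ uniform on $[-1,1]$, so that our $a$ is the half-width of the support. The largest share the rebels always accept is then
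$$\beta_R^-=1-\alpha\sigma(a-x),$$
which is strictly decreasing in $a$. The government always honours this split exactly when $\sigma(a-x)-\sigma(-a-x)\le k$. Equality defines $a_{crit}$, and $a_{crit}=\infty$ when $\alpha\le1/2$. Above $a_{crit}$, appeasement prevents rebellion, but the government sometimes attacks.

## 3 Results

A transfer above $\alpha$ is never optimal, so we write $1-\beta=\alpha\sigma(t)$ for a *cutoff* $t\in[-\infty,\infty]$. The rebels accept when $u\le t$. The government's gain from peace over war is $\alpha(k-\sigma(t)+\sigma(u))$. It therefore accepts when $u\ge\ell(t)$, where $\sigma(\ell(t))=(\sigma(t)-k)^+$. Its expected war payoff does not depend on $t$, so it maximises the continuous function
$$V(t)=\mathbb E\big[(k-\sigma(t)+\sigma(u))^+;\ u\le t\big].\tag{1}$$
We write $\beta^*$ for an optimal share.

### 3.1 Uniform Shocks: Rebellion Is Risked on at Most One Interval

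For $k<1$, let $t_k$ solve $\sigma'(t)(t-\ell(t))=k$. The appendix shows that the solution is unique. For $k\ge1$, let $t_k=\infty$. Put
$$t_0=\min\{\operatorname{arsinh}(1/(2k)),\,t_k\},\qquad \hat x=k(1+\cosh t_0)-t_0 .$$

**Theorem 1.** *Let $Z$ be uniform on $[-1,1]$ and let $\alpha\in(0,1)$. There is a threshold $x^*\in(0,\hat x]$, depending only on $\alpha$, with the following properties.*

1. *If $x\le x^*$, then $\beta_R^-$ is optimal for every $a>0$, and uniquely so if $x<x^*$.*
2. *If $x>x^*$, there are $0<a_1<a_2<\infty$ such that $\beta_R^-$ is the unique optimum for $a<a_1$ and for $a>a_2$. On $(a_1,a_2)$ the unique optimum is $\beta^*=1-\alpha\sigma(t)$, where $t$ is the smaller root of*
$$a+x+t=2k(1+\cosh t).$$
*There $\beta^*$ exceeds $\beta_R^-$ and is strictly increasing in $a$.*
3. *In case 2, $\beta^*$ jumps down at $a_2$. At $a_1$ it jumps up if $x<\hat x$ and is continuous if $x\ge\hat x$. If $x>\hat x$, then $a_1$ is the smaller root of $a=k(1+\cosh(a-x))$, and $a_1<a_{crit}$.*

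The theorem supplies two qualifications that Taylor's statement needs. There is no switch when $y_G\le y_R$. When $\alpha\le1/2$, every $a$ lies below $a_{crit}$, yet the share is decreasing for all large $a$.

The return to appeasement has a simple source. Under large uncertainty the rebels are usually either almost certain to lose or almost certain to win. The government must then choose between settling cheaply with weak rebels and paying the price of strong ones. Strong rebels all demand nearly $\alpha$, so once some are satisfied it costs little to satisfy the rest. The main work in the proof is to exclude repeated switching between these two strategies.

### 3.2 Symmetric Log-Concave Shocks

Let $Z$ have an even log-concave density $f$, positive exactly on $(-\bar z,\bar z)$ with $\bar z\le\infty$, and distribution function $F$. Define $B(z)=zf(z)/F(z)$ on $(0,\bar z)$, extended to a finite $\bar z$ by continuity.

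**Proposition 1.** *There is a finite $z^*\in(0,\bar z]$ such that $B$ is strictly increasing below $z^*$ and strictly decreasing above it. The number $\rho=1-F(z^*)$ satisfies $0\le\rho\le1-1/\sqrt2$, and both bounds are attained.*

For example, $\rho=0$ for uniform shocks and $\rho\approx0.20$ for normal shocks.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and an even log-concave density $f$. There is $x_0=x_0(\alpha,f)$ such that each $x\ge x_0$ has a level $a_2\in(0,\infty)$ with the following properties.*

1. *On $(0,a_2)$, $\beta^*$ is unique and continuous. It jumps down at $a_2$. Beyond $a_2$, every selection of optimal shares is nonincreasing and tends to $1-\alpha$.*
2. *If $\alpha\ge\rho$, there is $a_1\in(0,a_2)$ such that $\beta^*$ strictly decreases on $(0,a_1]$ and strictly increases on $[a_1,a_2)$. The probability of war at $a_1$ is exactly $\rho$.*
3. *If $\alpha<\rho$, then $\beta^*$ strictly decreases on $(0,a_2)$.*

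*As $x\to\infty$, we have $a_1\sim x/z^*$ in case 2 and, with $0^0=1$,*
$$a_2\sim\begin{cases}x/F^{-1}(1-\alpha)&\text{if }\alpha<1/2,\\[2pt] 2f(0)(1-k)^{1-1/k}e^{2x-1}&\text{if }\alpha\ge1/2.\end{cases}$$

Thus, if at least $1-1/\sqrt2\approx29.3\%$ of resources survive a war, a sufficiently strong government passes through all three phases under any given shock in this class. No smaller fraction has this property.

Symmetry cannot simply be dropped, as the next result shows.

**Proposition 2.** *Let $Z$ be any atomless shock, and fix $\alpha$ and $x$. As $a\to\infty$, optimal shares tend to $1$ if $\mathbb P(Z<0)>\max\{1/2,1-\alpha\}$. They tend to $1-\alpha$ if the reverse strict inequality holds.*

#### 3.2.1 The Probability of War

Total welfare is $1-(1-\alpha)\mathbb P(\text{war})$, so it is enough to track who fights and how often.

**Proposition 3.** *In the setting of Theorem 2, let $x\to\infty$. Just below $a_2$, the rebels fight with probability $\min\{\alpha,1/2\}+o(1)$ and the government never attacks. Above $a_2$, the rebels fight with probability $O(e^{-\delta a})$ for some constant $\delta>0$. The government then never attacks if $\alpha\le1/2$, and attacks with probability $1/2+o(1)$ if $\alpha>1/2$.*

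#### 3.2.2 Policy Implications

A partial reduction in uncertainty can do harm. With uniform shocks, $\alpha\le1/2$ and $x>x^*$, Theorem 1 shows that peace is certain below $a_1$ and above $a_2$, but not in between. Monitoring that moves $a$ from above $a_2$ into $(a_1,a_2)$ creates a risk of war and lowers total welfare.

## 4 Conclusion

Under uniform shocks, a government risks rebellion only if it is strong enough, and only at intermediate uncertainty. Under any symmetric log-concave shock, a sufficiently strong government has a single rising phase if $\alpha\ge\rho$ and none otherwise. Our bound $x_0$ is not explicit, and we do not classify non-uniform shocks at smaller advantages. Contest success functions other than the logit also remain open.

## A Appendix

Subscripts on $\sigma$, $\sigma'$ and $\tau$ denote evaluation, where $\tau_v=2\sigma_v-1=\tanh(v/2)$. We use
$$\sigma'=(1-\tau^2)/4,\qquad\sigma''=-\tau\sigma',\qquad1/\sigma'_v=2(1+\cosh v).$$
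Auxiliary notation is local to each subsection.

### A.1 Proofs for Section 3.1

For $h>0$ put $C=h\coth h-1>0$ and $n=(h/\sinh h)^2<1$.

**Lemma 1.** *For an interval $[w,v]$, let $h=(v-w)/2$, $S=\sigma_v-\sigma_w$, $\mu=2h\sigma'_v/S$ and $\nu=2h\sigma'_w/S$. Then*
$$h\tau_v=1+C-\mu,\qquad h\tau_w=\nu-1-C,\qquad \mu\nu=n,\qquad 2hS=2+2C-\mu-\nu .$$
*Moreover $C>2(1-\sqrt n)>1-n$, and the functions $C/h$, $(1+2C-n)/h$ and $(1/n-1)/h$ increase with $h$.*

*Proof.* The identities follow from
$$S=\frac{\tau_v-\tau_w}2=\frac{\sinh h}{2\cosh(v/2)\cosh(w/2)}$$
and the addition formula for $\cosh$. The first inequality is the classical $h(2+\cosh h)>3\sinh h$, seen by comparing power series. The first two functions have derivatives $(1-n)/h^2$ and $(1-n+2nC)/h^2$. The third has a power series with nonnegative coefficients. ∎

#### A.1.1 The two candidate offers

Here $u$ is uniform on $[L,M]$, with $L=-a-x$ and $M=a-x$. Cutoffs outside this interval are not optimal. On it, $2aV(v)$ equals
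$$W(v;L)=\int_L^v(k-\sigma_v+\sigma_u)^+du .$$
We consider $W$ for all $v\ge L$. It is continuously differentiable, with
$$\partial_vW=k-\sigma'_v\big(v-\max\{L,\ell(v)\}\big),\qquad \partial_LW=-(k-\sigma_v+\sigma_L)^+.\tag{2}$$

Where $\sigma_v>k$, let $g(v)=\sigma'_v(v-\ell(v))$. Since $\ell'(v)=\sigma'_v/\sigma'_{\ell(v)}$, Lemma 1 on $[\ell(v),v]$ gives
$$-g'(v)=\tau_vg(v)+\sigma'_v(\ell'(v)-1)=\sigma'_v\big(\mu^2/n+1+2C-2\mu\big)>0.\tag{3}$$
For $k<1$, $g$ therefore falls strictly from $\infty$ to $0$, so $t_k$ is well defined.

The function $\Lambda(v)=v-k/\sigma'_v$ is strictly concave, with its peak at $\operatorname{arsinh}(1/(2k))$. Let $L_0=\Lambda(t_0)$, so that $L_0+t_0=-2\hat x$. For $L<L_0$, let $t=t(L)<t_0$ solve $\Lambda(t)=L$, and put
$$d=t-L=k/\sigma'_t,\qquad j=t'(L)=\frac1{1-\tau_td}>0,\qquad \phi=\sigma_t-\sigma_L .$$
Since $t<t_k$, we have $\ell(t)<L$, that is, $\phi<k$.

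**Lemma 2.** *If $L\ge L_0$, then $W(\cdot\,;L)$ is strictly increasing. If $L<L_0$, there is a unique $\bar M(L)>t$ with $W(\bar M;L)=W(t;L)$, and $\bar M$ is continuously differentiable. The unique optimal cutoff is then $t$ if $t<M<\bar M$, and it is $M$ if $M\le t$ or $M>\bar M$. Both are optimal if $M=\bar M$.*

*Proof.* By (2), $\partial_vW<0$ exactly when $\Lambda(v)>L$ and $v<t_k$, and $\partial_vW$ has finitely many zeros. The set where it is negative is empty if $L\ge L_0$. Otherwise it is a bounded interval with left endpoint $t$, beyond whose closure $\partial_vW>0$. Also $W\to\infty$ as $v\to\infty$. The claims follow, with smoothness given by the implicit function theorem. ∎

Define $\Theta(L)=L+\bar M(L)$. Since $L+M=-2x$, the interior cutoff strictly beats appeasement exactly when
$$L<L_0\quad\text{and}\quad L+t(L)<-2x<\Theta(L).\tag{4}$$

**Lemma 3.** *We have $\Theta<0$, $\Theta(L_0-)=-2\hat x<0$ and $\Theta(-\infty)=-\infty$.*

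*Proof.* The inequality $\sigma_t-\sigma_L\le k=\sigma'_td$ forces $L+t<0$, since otherwise $\sigma'>\sigma'_t$ on $(L,t)$. The same argument applies at $(L_0,t_0)$, so $\hat x>0$. As $W(\cdot\,;L_0)$ is strictly increasing, continuity gives $\bar M(L)\to t_0$ when $L\uparrow L_0$.

Let $I(v)=\int_{v-d}^v(\sigma_v-\sigma_u)\,du$. This function decreases for $v\ge d/2$. Since $L+d/2<0$,
$$I(t)-I(-L)=\int_0^d(2y-d)\,\sigma'_{L+y}\,dy>0 .$$
For $M\ge-L$ we therefore have $W(M;L)\ge kd-I(M)>kd-I(t)=W(t;L)$. Hence $\Theta<0$.

Finally, fix any $x$ and let $L\to-\infty$ with $M=-L-2x$. Then $W(M;L)\ge\int_0^M(k-1+\sigma_u)\,du\ge kM-\log2$, while $W(t;L)\le kd$. The difference is at least $k(-2x-t)-\log2$, which tends to infinity. So eventually $\Theta<-2x$. ∎

#### A.1.2 Excluding repeated switches

**Lemma 4.** *Every critical point of $\Theta$ is a strict local maximum.*

*Proof.* At a critical point, set $x=-\Theta(L)/2$. Vary $a$ with this $x$ fixed, and let $\Delta(a)=W(M;L)-W(t;L)$. At the point in question $\Delta=\Delta'=0$. By Lemma 2, it suffices to show that $\Delta>0$ on a punctured neighbourhood.

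**Case 1: $\ell(M)\le L$.** Dropping the positive part in $W(M;L)$ gives
$$\Delta\ge\Delta_1:=\int_t^M\big[k-\sigma'_v(v-L)\big]dv,$$
with equality at our point. Hence $\Delta_1=\Delta_1'=0$ there. We show that $\Delta_1''>0$. Differentiation gives
$$\Delta_1'=k-\sigma'_M(M-L)-\sigma_M+\sigma_t,\qquad \Delta_1''=\sigma'_M\big(\tau_M(M-L)-3\big)-j\sigma'_t .$$

Apply Lemma 1 to $[t,M]$, and put
$$\lambda=d/h,\qquad y=\lambda C,\qquad m=\frac1{hS}\int_t^M(v-t)\sigma'_v\,dv>0.$$
The equations $\Delta_1=\Delta_1'=0$ become
$$\lambda\nu=\lambda+m=(\lambda+2)\mu+2 .$$
So $\nu>\mu$, which means $t+M>0$. The $\sigma'$-weighted mean of $[t,M]$ then lies below its midpoint, so $m<1$. From $\lambda(1-\mu)=2+2\mu-m$ we obtain $\mu<1$ and
$$\nu<\frac{2+\mu}{1+2\mu},\qquad 1-n>\frac{1-\mu^2}{1+2\mu},\qquad \lambda(1-n)=(2-m)(1+\mu)>1+\mu.\tag{5}$$
Because
$$(1+2\mu)(1+4\mu)^2-9\mu(2+\mu)=(1-4\mu)^2+7\mu^2+32\mu^3>0,$$
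we have $\sqrt n<(1+4\mu)/3$. Therefore $y>2\lambda(1-n)/(1+\sqrt n)>3/2$.

Lemma 1 also gives $1/j=1-m+y$ and $\tau_M(M-L)-3=1-m+y+2C$. It thus suffices to prove
$$(1-m+y)(y+2C)>\nu/\mu.\tag{6}$$

Suppose $\mu\ge2/5$. By (5) and $C>1-n$, we have $y+2C>3(1+\mu)/(1+2\mu)$. The left side of (6) then exceeds
$$\frac{9(1+\mu)}{2(1+2\mu)}\ge\frac{2+\mu}{\mu(1+2\mu)}>\frac\nu\mu .$$

Suppose instead $\mu<2/5$. Then $n<8/15$ by (5). At $h=1.35$ we have $n>0.56$ and $C/h>0.4$. Hence $h>1.35$ and $w:=h/C<5/2$. It follows that
$$w\coth(yw/2)<w\coth(3w/4)<\tfrac52\coth\tfrac{15}8<\tfrac83 .$$
The case assumption says $k\ge\sigma_M-\sigma_L$. With $\Delta_1'=0$ and Lemma 1 on $[L,t]$, this gives
$$\sigma'_M(M-L)\ge\phi=\frac{2\sigma'_t}{\coth(d/2)-\tau_t}.$$
Since $d=yw$ and $-h\tau_t=C(1-m/y)$, we obtain
$$\frac\nu\mu\le\frac{y+2C}2\Big(w\coth\frac{yw}2+1-\frac my\Big)<(y+2C)\Big(\frac{11}6-\frac m{2y}\Big).$$
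Finally, $1-m+y+m/(2y)\ge y+1/(2y)\ge11/6$, which proves (6).

**Preparation for the remaining cases.** Now let $\ell(M)>L$, so $k<1$. Then $\Delta'=\phi-g(M)$ and $\Delta''=P-Q$, where
$$P=-g'(M),\qquad Q=\frac{d\phi}{dL}=j\sigma'_t-\sigma'_L .$$
We must show $P>Q$. Put $\theta=\phi/k<1$. Whenever $g(M)=\phi$, Lemma 1 applies to $[\ell(M),M]$ with $\mu=\theta$ and to $[L,t]$ with $\mu=1/\theta$. Index these intervals by 1 and 2, and let $s=\theta/j=2-\theta-2\theta C_2$. Then
$$\begin{aligned}P&=\frac\phi{2h_1}\Big(\frac{\theta^2}{n_1}+1+2C_1-2\theta\Big),& 2h_1\phi&=2\theta(1+C_1)-\theta^2-n_1,\\ Q&=\frac\phi{2h_2}\Big(\frac1s-\theta n_2\Big),& 2h_2\phi&=2+2C_2-\frac1\theta-\theta n_2 .\end{aligned}\tag{7}$$
Since $0<s<1/\theta$, we have $Q>0$.

**Case 2: $\ell(M)>L$ and $t\le0$.** We first show that $h_1>h_2$. Let $\omega_h(y)=h(\coth y-\coth h)$ for $0<y<h$, which increases with $h$. Lemma 1 gives $\sigma_v-\sigma_{v-2y}=2\sigma'_v/(\coth y-\tau_v)$, so
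$$W(M;L)=2k\int_0^{h_1}\Big(1-\frac\theta{\theta+\omega_{h_1}}\Big)dy,\qquad W(t;L)=2k\int_0^{h_2}\Big(1-\frac\theta{1+\theta\omega_{h_2}}\Big)dy .$$
The first expression increases with $h_1$. If $h_1\le h_2$, then
$$-\Delta\ge2k\theta(1-\theta)\int_0^{h_2}J(\omega_{h_2}(y))\,dy,\qquad J(\omega)=\frac{1-\omega}{(\theta+\omega)(1+\theta\omega)} .$$
Pair $y$ with $h_2-y$. The corresponding values $\omega\ge\tilde\omega$ have product $n_2<1$. If $\omega\le1$, then clearly $J(\omega)+J(\tilde\omega)>0$. If $\omega>1$, then $J(\tilde\omega)>J(1/\omega)=\omega|J(\omega)|$, because $J$ decreases on $[0,1]$, and the sum is again positive. This contradicts $\Delta=0$. So $h_1>h_2$.

By (7),
$$\frac{2P}\phi+2\phi=\frac{\theta^2(1/n_1-1)+2\theta C_1+(1+2C_1-n_1)}{h_1}.$$
By Lemma 1, the right side falls when $h_1$ is replaced by $h_2$. Subtracting $2Q/\phi+2\phi$ and using (7) gives
$$\frac{2h_2}\phi(P-Q)\ge(1-n_2)\Big(\frac{\theta^2}{n_2}-2\theta+1\Big)+\Big(\theta+\frac1\theta-s-\frac1s\Big).$$
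The first term is positive. Since $t\le0$, we have $j\le1$, so $\theta\le s<1/\theta$ and the second term is nonnegative. Hence $P>Q$.

**Case 3: $\ell(M)>L$ and $t>0$.** We first show that $\tau_M\le0.9$. Otherwise $\sigma'_M<0.0475$ and, by Lemma 3, $d>-L>M>2.9$. Then $\tau_t<1/d<0.35$, so $\sigma'_t>0.219$ and $d=k/\sigma'_t<4.6$. This gives $\phi=g(M)<2d\sigma'_M<0.44$. But $\phi>\frac12-\sigma_{-M}=\tau_M/2>0.45$, a contradiction.

Suppose now that $Q\ge P$. Increase $L$ towards $L_0$, this time letting $M>t_k$ be determined by $g(M)=\phi$. Along this curve $dM/dL=-Q/P<0$. The inequalities $0<t<M$, $j\ge1$ and $\tau_M\le0.9$ therefore persist. Let $G=W(M;-\infty)-W(t;L)$, which starts at zero. Then
$$\frac{d(L+M)}{dL}=1-\frac QP,\qquad \frac{dG}{dL}=(k-\phi)\Big(1-\frac QP\Big).\tag{8}$$

*Claim: at any point of the curve where $P=Q$ and $L+M\le0$, we have $d(Q-P)/dL>0$.*

Grant the claim for now. Initially $L+M<0$, so $Q>P$ just after the starting point. By (8), $L+M$ stays negative while $Q>P$, and the claim rules out a first return to equality. So $G$ is strictly decreasing and has a negative limit at $L_0$. However, $G\ge W(M;L)-W(t;L)$, whose limit is nonnegative because $W(\cdot\,;L_0)$ is increasing. This contradiction gives $P>Q$.

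To prove the claim, put $r=\ell'(M)$, $X=\sigma'_M(r-1)$ and $Y=\sigma'_t(j-1)$. Then
$$P=X+\phi\tau_M,\qquad Q=Y+\phi(\phi-\tau_t).$$
We first show $X\le Y$, which at $P=Q$ is equivalent to $\tau_M+\tau_t\ge\phi$. On any interval $[w,v]$, the substitution $p=\sigma_v-\sigma_u$ and the bound $1/(1+q)\ge1-q$ for $q>-1$ give
$$\sigma'_v(v-w)=\int_0^S\frac{dp}{1+p(\tau_v-p)/\sigma'_v}\ge S-\frac{S^2(3\tau_v-2S)}{6\sigma'_v}.$$
Applying this to our two intervals yields
$$\frac{\phi^2(2\phi-3\tau_t)}{6\sigma'_t}\le k-\phi\le\frac{k^2(3\tau_M-2k)}{6\sigma'_M}.\tag{9}$$
In particular $b:=\tau_M/k>2/3$. Suppose $\tau_M+\tau_t<\phi$. Then $b<\theta<2b$ and $\tau_M<\sigma_t-\tau_t\le1/2$, so $\sigma'_t/\sigma'_M\le4/3$. Now (9) gives $\theta^2(3b-\theta)<\frac43(3b-2)$. This is impossible, because $\theta^2(3b-\theta)\ge2b^3\ge2(3b-2)$. Thus $X\le Y$.

Next, $dr/dM=r(\tau_M(r-1)-2kr)$ and $dj/dL=j^2(2kj+\tau_t(j-1))$. These give
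$$\begin{aligned}-\frac{dP}{dM}&=\tau_MP+\sigma'_M\big[2kr^2-2\phi-\tau_M(r-1)^2\big],\\ \frac{dQ}{dL}&=-\tau_LQ+j\sigma'_t\big[2kj^2-2\phi+\tau_t(j-1)^2\big].\end{aligned}$$
At $P=Q$ we have $dM/dL=-1$, so we need the second expression to exceed the first. We know that $-\tau_L\ge\tau_M$, $j\sigma'_t>\sigma'_M$, $k>\phi$ and $\tau_t>0$. It is therefore enough that
$$2k\sigma'_tj(j^2-1)\ge\sigma'_M\big[2k(r^2-1)-\tau_M(r-1)^2\big].$$
If $r\le1$, the right side is nonpositive. If $r>1$, it equals $4kX+(2k-\tau_M)X^2/\sigma'_M$, while the left side is at least $4kY+6kY^2/\sigma'_t$. Since $k<1$ and $0<\tau_M\le0.9$, we have $2k-\tau_M\le6k(1-\tau_M^2)$. Hence
$$(2k-\tau_M)/\sigma'_M\le24k\le6k/\sigma'_t .$$
With $0<X\le Y$, this proves the claim and the lemma. ∎

#### A.1.3 Proof of Theorem 1

Set $x^*=-\frac12\sup\Theta$. Lemma 3 gives $0<x^*\le\hat x$, and Lemma 2 gives part 1.

By Lemma 4, $\Theta$ has at most one critical point, since two would have a local minimum between them. So $\Theta$ rises strictly from $-\infty$ and then, possibly, falls strictly. Also $L+t(L)$ is strictly increasing, lies below $\Theta$, and has the same limit $-2\hat x$ at $L_0$.

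For $x>x^*$, condition (4) therefore defines a nonempty bounded interval $(L_2,L_1)$. Outside its closure, appeasement is uniquely optimal. Put $a_i=-x-L_i$. On the interval, $2a>d\ge4k$, so $a_1>0$. The equation in part 2 is $\Lambda(t)=L$, and $dt/da=-j<0$. This proves part 2.

At $L_2$ we have $\Theta=-2x$, so $M=\bar M>t$ and the optimum jumps. The same holds at $L_1$ if $x<\hat x$. If $x\ge\hat x$, then $L+t(L)\to-2x$ as $L\uparrow L_1$, so $M-t\to0$ and the switch is continuous. If $x>\hat x$, then $L_1<L_0$ and $M=t$ there. This gives the stated equation for $a_1$, and the root is the smaller one because $t<\operatorname{arsinh}(1/k)$. Finally $\sigma_M-\sigma_L=\phi<k$, so $a_1<a_{crit}$. ∎

### A.2 Proofs for Section 3.2

A log-concave density is locally Lipschitz inside its support, and $F/f$ is nondecreasing there (for the latter, see Bagnoli and Bergstrom 2005). Since $f$ is also even, it is nonincreasing on $[0,\infty)$, and $zf(z)\le F(z)-\frac12$ for $z\ge0$.

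#### A.2.1 Proof of Proposition 1

Let $\eta(z)=-zf'(z)/f(z)$, using right derivatives. It starts at zero, is nondecreasing, and is strictly increasing where positive. We have $B'=fN/F^2$, where
$$N=(1-\eta)F-zf=\tfrac12-\int_{(0,z]}F\,d\eta .$$
So $N$ starts positive and is strictly decreasing once it leaves $\frac12$. If $\bar z=\infty$, then $\eta\to\infty$, so $N$ is eventually negative. This gives $z^*$.

If $z^*=\bar z$, as for the uniform, then $\rho=0$. Otherwise $N(z^*)\le0$, so $F\eta\ge1/2$ at $z^*$. Bounding $\log f$ by its right tangent there gives
$$1-F\le z^*f/\eta\le F(2F-1),$$
that is, $F(z^*)\ge1/\sqrt2$. Equality holds for a continuous density with a flat centre and two exponential tails, each of mass $1-1/\sqrt2$. ∎

#### A.2.2 Proof of Theorem 2

Throughout, $x$ is large. Constants, including $c>0$, depend only on $\alpha$ and $f$ and may change between lines. Terms $o(1)$ vanish as $x\to\infty$, uniformly in $a$.

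Write $z=(t+x)/a$ and $A(t)=(t+x)\sigma'_t$, with $A(\infty)=0$. Let $\tilde V(z,a)=V(az-x)$. Differentiating (1) gives
$$a\,\partial_a\tilde V=\mathbb E\big[A(u)-A(t);\ \ell(t)<u\le t\big].\tag{10}$$

**Step 1: the best low offer.** Define $\underline t\le0$ by $\sigma(\underline t)=\min\{k,1\}/2$. For $t\le\underline t$ the government never attacks, and
$$V(t)=kF(z)-\int_{-\infty}^t\sigma'_v\,F\Big(\frac{v+x}a\Big)dv.\tag{11}$$
Put $R(t,a)=aF(z)/f(z)$, with $R=0$ for $z\le-\bar z$ and $R=\infty$ for $z\ge\bar z$. Inside the support, $V'$ has the sign of $k-\sigma'_tR$, which strictly decreases in $t\le\underline t$. Hence $V$ has a unique maximiser $t_-(a)$ on $[-\infty,\underline t]$, and it is continuous in $a$. For $t<\underline t$,
$$t_-(a)>t\iff\sigma'_tR(t,a)<k.\tag{12}$$
Write $V_-$ for the maximum value and $z_-=(t_-+x)/a$.

For $t\le-x$, $R$ increases with $a$, strictly where it is positive. For $t>-x$, we have $R=(t+x)/B(z)$ where $R$ is finite. By Proposition 1, it strictly decreases in $a$ until $z=z^*$ and strictly increases afterwards. So each set $\{a:t_-(a)>t\}$ is an interval, and $t_-$ is quasiconcave.

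The function $A$ increases on $[-x,\underline t]$, and $A(-\log x+s)\to e^s$ for fixed $s$. Hence $A(t_1)=kB(z^*)$ has a solution $t_1=-\log x+O(1)<\underline t$. Set $a_1=(t_1+x)/z^*\sim x/z^*$. By (12), $t_-(a)\le t_1$ for all $a$, with equality at $a_1$.

The equality $t_-(a)=t$ requires $\sigma'_tR=k$ or $z=\bar z$, so $t_-$ takes each value at most three times. It is therefore strictly increasing on $(0,a_1]$ and strictly decreasing on $[a_1,\infty)$. At $a_1$, this offer leads to war with probability $1-F(z^*)=\rho$.

**Step 2: any other optimum is very high.** Put $m=\max\{a,x\}$ and $\pi=F(x/a)\ge1/2$. On $[-m/2,m/2]$ the density of $u$ is at most $K/m$, where $K=\max\{f(0),1\}$. For $a<x$ this follows from $zf(z)\le1/2$.

Comparing with the cutoff $-\sqrt m$, and using $V_-\le kF(z_-)\le k\pi$, we get
$$V_-=k\pi+o(1),\qquad F(z_-)=\pi+o(1).\tag{13}$$
For $\delta\le1/2$ and $\underline t\le t\le\delta m$, splitting (1) at $u=-\sqrt m$ gives
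$$V(t)\le(k-\sigma(\underline t))\pi+kK\delta+o(1).$$
Fix $\delta>0$ so small that $kK\delta\le\sigma(\underline t)/4$. Then none of these cutoffs is optimal.

For $t>\delta m$, comparing integrands in (1) gives
$$V(t)-V(\infty)\le e^{-t}-(k-e^{-t})(1-F(z)).\tag{14}$$
So every optimum other than $t_-$ satisfies
$$t>\delta m,\qquad 1-F(z)=O(e^{-\delta m}).\tag{15}$$

**Step 3: comparing low and high offers.** Let $D(a)=V(\infty)-V_-$. By (10) and the envelope theorem,
$$aD'=\mathbb E[A(u);u>\ell(\infty)]-\mathbb E[A(u);u\le t_-]+A(t_-)F(z_-).\tag{16}$$
We find $a^-<a^+$ such that
$$D<-e^{-\delta m}\ \text{ on }(0,a^-],\qquad D'\ge c/a^2\ \text{ on }[a^-,a^+],\qquad D>0\ \text{ on }[a^+,\infty).\tag{17}$$

*Suppose $k>1$.* Then $V(\infty)=k-\pi+o(1)$, so
$$D=(k+1)(1-\alpha-\pi)+o(1).\tag{18}$$
Let $z_2=F^{-1}(1-\alpha)>0$. Fix $\gamma\in(0,z_2)$ and $z_3$ with $z_2+\gamma<z_3<\bar z$. Take $a^-=x/(z_2+\gamma)$ and $a^+=x/(z_2-\gamma)$. The outer conditions in (17) follow from (18).

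On $[a^-,a^+]$, (12) gives $t_->-x$. Since $\ell(\infty)=-\infty$ and $A>0$ above $-x$, equation (16) gives $aD'\ge\mathbb E[A(u);0\le u\le1]\ge c$.

*Suppose $k\le1$.* Fix any $z_3\in(0,\bar z)$. We have $V(\infty)\le k\,\mathbb E\sigma(u)$ and $V_-\ge V(-x)\ge k/2-e^{-x}$. By symmetry,
$$\tfrac12-\mathbb E\sigma(u)=\tfrac12\mathbb E[\sigma(aZ+x)-\sigma(aZ-x)]\ge c\,\mathbb P(|aZ|\le x)\ge cx/m .$$
For $a\le e^x$ it follows that $D\le(1-cx)/m<-e^{-\delta m}$.

For $a\ge e^x$, let $\mathcal E$ denote any term that is $O(a^{-2}\log^2a)$. We use $x\le\log a$ together with
$$F(w)=\tfrac12+f(0)w+O(w^2),\qquad f(w)=f(0)+O(|w|),$$
which hold for all real $w$. From (12),
$$t_-=\log(2kf(0)/a)+O(a^{-1}\log a).$$
Let $H=\int_{\ell(\infty)}^\infty v\sigma'_v\,dv=-k\log k-(1-k)\log(1-k)$. Then
$$V(\infty)=\int_{\ell(\infty)}^\infty\sigma'_v\Big(1-F\Big(\frac{v+x}a\Big)\Big)dv=\frac k2-\frac{f(0)}a(kx+H)+\mathcal E,$$
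and (11) gives
$$V_-=\frac k2+\frac{kf(0)}a(t_-+x-1)+\mathcal E .$$
The first term in (16) is $f(0)(kx+H)/a+\mathcal E$, and the second is $\mathcal E$. By the first-order condition, the third is $kz_-f(z_-)=kf(0)(t_-+x)/a+\mathcal E$. With
$$a^\circ=2kf(0)e^{2x-1+H/k}=2f(0)(1-k)^{1-1/k}e^{2x-1},$$
we obtain
$$D=\frac{kf(0)}a\log\frac a{a^\circ}+\mathcal E,\qquad aD'=\frac{kf(0)}a\Big(1-\log\frac a{a^\circ}\Big)+\mathcal E.\tag{19}$$
So (17) holds with $a^-=a^\circ/2$ and $a^+=2a^\circ$.

**Step 4: there is one jump.** By Step 2 and (17), $t_-$ is uniquely optimal for $a\le a^-$ and is not optimal for $a\ge a^+$. By (15), any other optimum has $z\ge z_3$.

For $a\ge a^-$ and $z\ge z_3$, we have $t\ge ca$ and $x=O(a)$. Also $\ell(\infty)-\ell(t)=O(e^{-t})$ if $k<1$, while $\ell\equiv-\infty$ if $k\ge1$. Hence (10) gives, uniformly in $z\ge z_3$,
$$\partial_a\big(\tilde V(z,a)-\tilde V(\infty,a)\big)=O(e^{-ca}).$$
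By (17), each function $\tilde V(z,\cdot)-V_-$ is strictly increasing on $[a^-,a^+]$. Their maximum over $z\in[z_3,\infty]$ is then continuous and strictly increasing, so it has exactly one zero $a_2$. Below $a_2$ only $t_-$ is optimal. Above $a_2$ only cutoffs satisfying (15) are optimal.

By (14), $|D(a_2)|\le e^{-\delta m}$. The asymptotics of $a_2$ now follow from (18) and (19).

**Step 5: beyond the jump.** For $a\ge a^-$ and $z\ge z_3$, write $w=(\ell(t)+x)/a$. Then $\partial_z\tilde V=kf(z)-T$, where $T=a\sigma'_t(F(z)-F(w))$. Holding $z$ fixed,
$$a\,\partial_a\log T=1-(t+x)\tau_t+\frac{f(w)\,(w-\ell'(t)z)}{F(z)-F(w)} .$$
The last term is absent if $k\ge1$. If $k<1$, it is bounded above, because $\ell'\ge0$, $w=o(1)$ and $z\ge z_3>0$. Since $t\ge ca$, the whole expression is negative.

Thus $\tilde V(z',a)-\tilde V(z,a)$ strictly increases in $a$ whenever $z_3\le z<z'\le\infty$. Every selection of optimal $z$ is therefore nondecreasing beyond $a_2$. The cutoff $t=az-x$ is then nondecreasing and tends to infinity. This proves part 1.

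**Step 6: the order of $a_1$ and $a_2$.** If $\alpha\ge1/2$, then $\alpha>\rho$, and the asymptotics give $a_1<a_2$. If $\alpha<1/2$, then $a_1/a_2\to z_2/z^*$. So $a_1<a_2$ when $\alpha>\rho$, and $a_1>a_2$ when $\alpha<\rho$.

If $\alpha=\rho$, then $(k+1)F(z^*)=k$. At $a=a_1$, (11) gives $V_-\ge kF(z^*)-O(1/x)$, while
$$V(\infty)=k-\int_{\mathbb R}\sigma'_v\,F\Big(z^*+\frac{v-t_1}{a_1}\Big)dv=k-F(z^*)+\frac{f(z^*)\,t_1}{a_1}+O\Big(\frac{\log^2x}{x^2}\Big).$$
Hence $D(a_1)\le-c(\log x)/x<-e^{-\delta m}$, so $a_1<a_2$. Parts 2 and 3 now follow from Step 1. ∎

#### A.2.3 Proof of Proposition 2

Let $\pi_0=\mathbb P(Z<0)$. As $a\to\infty$, the values of the cutoffs $-\sqrt a$ and $\infty$ tend to
$$v_0=k\pi_0\qquad\text{and}\qquad v_1=(k-1)^+\pi_0+k(1-\pi_0).$$
Take a sequence of optimal cutoffs with $\sigma(t)\to q$. By (1), their limiting value is at most $(k-q)^+\pi_0$ if $q<1$, and at most $v_1$ if $q=1$. So $v_0>v_1$ forces $q=0$, and $v_1>v_0$ forces $q=1$. Finally, $v_0-v_1$ has the sign of $\pi_0-\max\{1/2,1-\alpha\}$. ∎

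#### A.2.4 Proof of Proposition 3

The asymptotics of $a_2$ give $F(x/a_2)\to\max\{1/2,1-\alpha\}$. The statements about the rebels then follow from (13) and (15). The government attacks with probability $F((\ell(t)+x)/a)$. This is zero for low offers, and for all offers when $k\ge1$. When $k<1$ and $a>a_2$, $\ell(t)$ is bounded and $x/a\to0$, so the probability tends to $1/2$. ∎
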